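# Size Bounds for Semidefinite Relaxations of Robust Attitude Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

For infinity-norm bounded errors, the robust attitude estimator of Ahmed, Kerrigan and Jaimoukha minimizes a quadratic form plus an $\ell_1$ penalty over unit quaternions. Its semidefinite relaxation is known to be exact under a nullity condition. This paper asks how small the gap can be made without that condition. We fix the penalty, admit every semidefinite relaxation whose constraints do not depend on the quadratic form, and take the worst gap over that form. If no two kinks of the penalty cross, the original relaxation is always exact. Kinks do cross as soon as one uncertain measurement consists of unit vectors. We prove that, when they cross, every relaxation whose linear matrix inequalities have $s$ entries has gap at least $s^{-cs}$. A gap of $\varepsilon$ therefore requires size $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. We also construct a relaxation of size $O(\log^2(1/\varepsilon))$ when only body frame vectors are uncertain, they observe a common reference direction, and no two kinks are tangent. The constants depend on the penalty.

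**Index Terms**

Attitude estimation, robustness, semidefinite relaxation, relaxation gap, lower bounds

## I. Introduction

The attitude of a satellite or vehicle is commonly found by aligning directions measured on board with the same directions computed from a model. The least squares version of this task, posed by Wahba [1], reduces to a $4\times4$ eigenvalue problem. Ahmed, Kerrigan and Jaimoukha [2] let each vector range over a box and bounded the resulting worst case cost. This adds an $\ell_1$ penalty to the Wahba cost. They relaxed the new problem to a semidefinite program (SDP) with one $4\times4$ linear matrix inequality (LMI), and proved exactness when the optimal LMI has nullity $h=1$. The case $h>1$ was left open. A natural response is to add variables and constraints until the gap disappears.

Several results make this approach plausible. The convex hull of $SO(3)$ is described by one LMI [3]. Optimization over this hull remains exact with one linear side constraint, although not with two [4]. Quadratic constraints whose boundaries do not intersect can also be handled exactly [5]. On the other hand, some convex semialgebraic sets have no semidefinite representation [6]–[8]. Those theorems concern other sets and give no rate of approximation. The quantitative bounds of [9], [10] concern problems of growing dimension, and the bound of [11] concerns exact representations. We know of no published lower bound covering all relaxations of the problem in [2].

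The main contribution of this paper is such a bound. The constraints of the SDP may depend in any way on the penalty, but the quadratic part of the cost must enter only through the objective. If two kinks of the penalty cross, then every SDP of size $s$ has gap at least $s^{-cs}$ for some quadratic part. One uncertain pair of unit vectors is enough, however small its box. If no kinks cross, the relaxation of [2] is exact for every $h$. Hence, whenever any SDP closes the gap, the original one already does. Further, for body frame sensors that observe one direction and have no tangent kinks, we achieve gap $e^{-c\sqrt s}$ using LMIs of order at most four.

The lower bound starts from the factorization of a lift [12]. As in [6], [7], we differentiate the factors at a point where they are smooth, and we control that point by a degree count similar to [11]. The new step is to extract from the factors a matrix of rank at most $s$ that is close to a well conditioned Cauchy matrix of order $2s$.

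*Notation:* The Euclidean and Frobenius norms are written $\|\cdot\|$, and the spectral norm is $\|\cdot\|_{\rm op}$. We put $\langle A,B\rangle:=\operatorname{tr}(A^TB)$ and $a_-:=\max(-a,0)$. Quadratic forms are identified with symmetric matrices. Constants in $O(\cdot)$ depend at most on the penalty $\varphi$ defined below.

## II. The Robust Problem and Its Relaxations

### A. Cost Function

Let $b_i,r_i\in\mathbb R^3$, $i=1,\dots,n$, be body and reference vectors, with weights $w_i\ge0$ and uncertainty bounds $\gamma_{bi},\gamma_{ri}\ge0$. Let $C(q)$ be the rotation matrix of a unit quaternion $q$. Denote by $p_1,\dots,p_{6n}$ the quadratic forms that equal, on the unit sphere, the entries of

$$w_i\gamma_{bi}\big(b_i-C(q)r_i\big),\qquad w_i\gamma_{ri}\big(r_i-C(q)^Tb_i\big).$$

After a change of sign, problem (21) of [2] is

$$v(K):=\min_{\|q\|=1}\ q^TKq+\varphi(q),\qquad \varphi(q):=\sum_j|p_j(q)|,\tag{1}$$

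where $-K$ is the regularized Davenport matrix. If all $\gamma_{ri}$ vanish, (1) is the original min-max problem up to a constant, because

$$\max_{\|\delta\|_\infty\le\gamma}\tfrac12\|e+\delta\|^2=\tfrac12\|e\|^2+\gamma\|e\|_1+\tfrac32\gamma^2 .$$

We fix $\varphi$ and let $K$ be any symmetric matrix. Up to a multiple of $I_4$, every $K$ arises by adding three measurements with zero uncertainty bounds. Indeed, Davenport's transformation maps the $3\times3$ matrices onto the traceless symmetric $4\times4$ matrices, and each $3\times3$ matrix is a sum of three terms $wbr^T$.

The form $b^TC(q)r$ has the eigenvalues $\pm\|b\|\|r\|$, each twice. Hence every indefinite $p_j$ has signature $(2,2)$. We call its zero set a *kink*. We say that *two kinks cross* if some $p_l$ takes both signs on a kink.

**Remark 1.** Two kinks cross if $\|b_i\|=\|r_i\|=1$ and $w_i(\gamma_{bi}+\gamma_{ri})>0$ for some $i$. Suppose that $\gamma_{bi}>0$ and, after relabelling, that the third entry of $b_i$ is nonzero. The first two entries of $b_i-Cr_i$ are then local coordinates on the sphere near $Cr_i=b_i$. Thus the first is indefinite, and the second takes both signs on its zero set. The case $\gamma_{ri}>0$ is symmetric.

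### B. Size and Gap

A *relaxation* of $\varphi$ is a set

$$\mathcal R=\{(Z,u)\mid \mathcal L(Z,u,\nu)\succeq0\text{ for some }\nu\}$$

that contains $(qq^T,\varphi(q))$ for every unit $q$. Here $\mathcal L$ is affine and block diagonal, with blocks of orders $m_1,m_2,\dots$. Its *size* is $s:=\sum_k m_k^2$. Any number of auxiliary variables $\nu$ and of additional linear equations is allowed. The *gap* is

$$\sup_K\Big(v(K)-\inf_{(Z,u)\in\mathcal R}\big(\langle K,Z\rangle+u\big)\Big).$$

Every fixed level of a moment hierarchy for (1) is of this form. By the minimax theorem, the SDP (23) of [2] is, up to sign, equivalent to

$$\min\Big\{\langle K,Z\rangle+\sum_j|\langle p_j,Z\rangle|\ \Big|\ Z\succeq0,\ \operatorname{tr}Z=1\Big\},\tag{2}$$

which has size $16+12n$.

### C. Exactness Without Crossings

We use two standard facts [13].

- *Rank one decomposition:* if $Z\succeq0$ and $\langle p,Z\rangle=0$, then $Z=\sum_aq_aq_a^T$ with $p(q_a)=0$ for all $a$.
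- *S-lemma:* if a quadratic form $f$ is nonnegative wherever a quadratic form $p$ is, and $p$ takes a positive value, then $f-\mu p\succeq0$ for some $\mu\ge0$.

The next result adapts the known argument for non-intersecting constraints [5].

**Theorem 1.** If no two kinks cross, then (2) has the value $v(K)$ for every $K$.

*Proof:* Let $Z$ be an extreme point of the optimal set of (2). Suppose that $\langle p_j,Z\rangle=0$ for an indefinite $p_j$. Decompose $Z$ into terms $q_aq_a^T$ on that kink. No $p_l$ changes sign there, so the cost of $Z$ is $\sum_a(q_a^TKq_a+\varphi(q_a))\ge v(K)$.

Otherwise the cost is linear on the feasible set near $Z$. Then $Z$ is extreme in the feasible set, and so has rank one. ■

## III. A Lower Bound on the Relaxation Gap

Throughout this section, $p_1$ is indefinite and $p_2$ takes both signs on its zero set.

### A. A Family of Test Costs

In linear coordinates $q=(x_0,x,y,z)$, to be chosen below, define

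$$f_{\theta,\xi,\sigma}:=\ell^2+\sqrt\sigma\,d^2-2\theta\sigma x_0d+4\sigma^2x_0^2,\qquad d:=x-\xi x_0,\quad \ell:=z-\xi y+\theta d .$$

The symbol $\|q\|$ continues to denote the original norm. For $x_0=1$ and $t:=z-xy$, we have $\ell=(\theta+y)d+t$, so

$$f_{\theta,\xi,\sigma}=\big((\theta+y)d+t\big)^2+\sqrt\sigma\,d^2-2\theta\sigma d+4\sigma^2.\tag{3}$$

**Lemma 1.** There are linear coordinates, a quadratic form $\varphi_0$ and a constant $c>0$ such that $\psi:=\varphi-\varphi_0$ has the following properties.

1) $\psi(1,x,y,xy+t)=0$ whenever $0<y\le c$ and $0\le x,t\le cy^2$.
2) $\psi+f_{\theta,\xi,\sigma}\ge0$ on $\mathbb R^4$ whenever $0<\theta\le1$, $0\le\xi\le c\theta^2$ and $0<\sigma\le c\theta^2$.

*Proof:* The projective quadric $p_1=0$ carries two families of lines. Take a point on it where $p_2>0$ and another where $p_2<0$. A line of one family through the first point meets a line of the other family through the second. After a small perturbation, $p_2\ne0$ at the meeting point. Hence $p_2$ takes both signs on one of these lines.

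A form that vanishes on three lines of one family is a multiple of $p_1$. Moving our line slightly, we may therefore assume that the only $p_j$ vanishing identically on it are multiples of $p_1$. Choose coordinates on the line and complete them to a hyperbolic basis, so that

$$p_1=x_0z-xy,\qquad p_2(x_0,0,y,0)=y(x_0-y).$$

If $p_j$ is a multiple of $p_1$, let $e_j$ be the sign of the multiplier. Otherwise let $e_j$ be the sign of $p_j(1,0,y,0)$ for small $y>0$. Put $\varphi_0:=\sum_je_jp_j$. Then

$$\psi\ge2(p_1)_-+2(p_2)_-.\tag{4}$$

If $p_j$ is not a multiple of $p_1$, then $e_jp_j(1,0,y,0)$ is at least a positive constant times $y^2$ for small $y>0$. Passing to $(1,x,y,xy+t)$ changes it by $O(x+t)$. Since $p_1=t\ge0$ at that point, 1) follows for small $c$.

For 2), consider a point where $f:=f_{\theta,\xi,\sigma}<0$. Then $x_0\ne0$, and we scale to $x_0=1$. From $\ell^2+\sqrt\sigma d^2<2\theta\sigma d$ we obtain

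$$0<d<2\sqrt\sigma,\qquad|\ell|<2\sqrt\sigma,\qquad f\ge-4\sigma^{3/2}.$$

Suppose that $y\ge-\theta/2$. Then $\kappa:=\theta/(\theta+y)\in(0,2]$ and $\theta d=\kappa(\ell-t)$. Hence, by (4),

$$f\ge\ell^2-2\sigma\kappa\ell+4\sigma^2+2\sigma\kappa t\ge-4\sigma t_-\ge-\psi .$$

Suppose instead that $y<-\theta/2$. Then $y(1-y)\le-\frac\theta3(1+|y|)^2$. Also, $x=d+\xi$ and $z=\ell-\theta d+\xi y$ are both $O(\sqrt c\,\theta(1+|y|))$. For small $c$ this gives $p_2\le-\theta/4$, so $\psi\ge\theta/2\ge4\sigma^{3/2}\ge-f$. ■

### B. Smooth Factors

An SDP supplies matrix factors with no guaranteed regularity. The following lemma, proved in Appendix A, replaces them by smooth ones. Block diagonal matrices appearing together have the same block orders, and $m\le s$ denotes their total order.

**Lemma 2.** Let $s\ge2$ and $0<\varepsilon\le1$, and let $J$ be a compact interval of length $0<|J|\le1$. Consider at most $s^3$ symmetric matrices $G_a(\xi)$, quadratic in $\xi$, and at most $s^3$ vectors $q_b(x)$, affine in $x$. Suppose that

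$$q_b(x)^TG_a(\xi)q_b(x)=\langle X_a(\xi),Y_b(x)\rangle\le1\qquad(\xi,x\in J),$$

where $X_a,Y_b\succeq0$ are block diagonal of size at most $s$. Then there are analytic, symmetric, block diagonal $A_a(\xi),B_b(x)$ of size at most $s$ such that

$$\|A_aB_b\|^2=q_b^TG_aq_b+\varepsilon\big(\|A_a\|^2+\|B_b\|^2-\varepsilon m\big).\tag{5}$$

Moreover, at some common point $x_*\in J$, all $A_a,B_b$ and their first two derivatives have norm at most $D:=(2^s/|J|)^{c_0}$. The constant $c_0$ is absolute.

### C. Choice of a Scale

We will need to express the factor at one scale through factors at other scales. The proof uses the determinant potential familiar from online regression, as in [14].

**Lemma 3.** Let $s\ge2$, and let $E_0,E_1,\dots,E_N$ be block diagonal of order $m\le s$, with $\sum_k\|E_k\|^2\le s^4$. For all but at most $10s$ indices $k$, there are block diagonal $U_l$ such that

$$\|U_l\|_{\rm op}\le s,\qquad\Big\|E_k-\sum_{l>k}U_lE_l\Big\|\le s^{-6}.$$

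*Proof:* Put $T_k:=s^{-15}I+\sum_{l\ge k}E_l^TE_l$. If $\|E_kT_{k+1}^{-1/2}\|_{\rm op}\le s$, take $U_l:=E_kT_{k+1}^{-1}E_l^T$. Then $\|U_l\|_{\rm op}\le s$, and the residual $s^{-15}E_kT_{k+1}^{-1}$ has norm at most $\sqrt m\,s\,s^{-15/2}\le s^{-6}$.

For every other $k$ we have $\det T_k\ge s^2\det T_{k+1}$. Since $\det T_0/\det T_{N+1}\le(1+s^{19})^m\le s^{20s}$, this happens at most $10s$ times. ■

### D. Main Result

**Theorem 2.** If two kinks of $\varphi$ cross, there is a constant $c_1=c_1(\varphi)$ such that every relaxation of size $s\ge2$ has gap at least $s^{-c_1s}$.

*Proof:* By appending constant blocks equal to 1, we may assume that $\mathcal L$ has such a block and that $s$ exceeds any constant depending on $\varphi$. This affects only $c_1$.

*Step 1: Factorization.* For $i,j=1,\dots,4s$, put

$$\theta_i:=s^{-4i},\qquad y_j:=s^{-4j-2},\qquad g_{ij}:=\theta_i+y_j .$$

Let $J:=[0,y_{4s}^3]$, so that $D=s^{O(s)}$ in Lemma 2. For $k=0,\dots,40s$, define

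$$\omega:=s^{-8},\qquad\tau_k:=(\omega y_{4s}/D)^4\,\omega^{2k},\qquad\varepsilon:=(\omega\tau_{40s}/D)^2 .$$

Then $\varepsilon\ge s^{-O(s)}$. We assume that the gap is at most $\varepsilon$ and derive a contradiction.

Let $f=f_{\theta_i,\xi,\tau_k}$ with $\xi\in J$, and let $K:=f-\varphi_0$. Lemma 1 gives $v(K)\ge0$, so $\langle K,Z\rangle+u+\varepsilon\ge0$ on $\mathcal R$.

Restrict $(Z,u,\nu)$ to the affine hull of the feasible set, and compress each block of $\mathcal L$ to its range at a relative interior point. The LMI becomes strictly feasible. By SDP duality,

$$\langle K,Z\rangle+u+\varepsilon=\langle X,\mathcal L(Z,u,\nu)\rangle$$

for some block diagonal $X\succeq0$. The constant block absorbs the nonnegative constant term. Evaluating at a fixed lift of $q/\|q\|$ and multiplying by $\|q\|^2$ gives

$$f(q)+\psi(q)+\varepsilon\|q\|^2=\langle X,Y(q)\rangle,\qquad Y(q)\succeq0,$$

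where $Y(q)$ does not depend on $f$.

By Lemma 1, $\psi$ vanishes at the points $q_{jl}(x):=(1,x,y_j,xy_j+\tau_l)$ with $x\in J$. Apply Lemma 2 to these points and to the forms $f_{\theta_i,\xi,\tau_k}+\varepsilon\|\cdot\|^2$. It yields factors $A_{ik}(\xi)$ and $B_{jl}(x)$. From now on they are evaluated at $\xi=x=x_*$, and dots denote derivatives.

*Step 2: Local identities.* Fix $i,j,k,l$, and write $A,B,\theta,g$ without indices. Let $\sigma=\tau_k$ and $t=\tau_l$. Differentiate (5) using (3). Up to errors $O(\varepsilon D^2)=O(\omega^2\tau_{40s}^2)$, we get

$$\|AB\|^2=t^2+4\sigma^2,\qquad\langle AB,A\dot B\rangle=gt-\theta\sigma,\tag{6}$$

and each of the three quantities

$$\|A\dot B\|^2+\langle AB,A\ddot B\rangle,\qquad\|\dot AB\|^2+\langle AB,\ddot AB\rangle,\qquad-\langle\dot AB,A\dot B\rangle-\langle AB,\dot A\dot B\rangle$$

equals $g^2+\sqrt\sigma$. The second term of each quantity is $O(\tau_0D^2)$. Both $\tau_0D^2$ and $\sqrt\sigma$ are at most $\omega^2g^2$. Therefore

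$$\|A\dot B/g\|^2=1+O(\omega^2),\qquad -\dot AB/g=A\dot B/g+O(\omega).\tag{7}$$

If $k>l$, then $\sigma\le\omega^2t$. Expanding $\|AB/t-A\dot B/g\|^2$ by (6) and (7) gives $O(\omega^2)$. Hence

$$A_{ik}B_{jl}/\tau_l=-\dot A_{ik}B_{jl}/g_{ij}+O(\omega)\qquad(k>l).\tag{8}$$

If $k<l$, then $t\le\omega^2\sigma$, and (6) gives

$$\Big\|\frac{A_{ik}B_{jl}}{\tau_k}\Big\|\le3,\qquad-\Big\langle\frac{A_{ik}B_{jl}}{\tau_k},\frac{A_{ik}\dot B_{jl}}{g_{ij}}\Big\rangle=\frac{\theta_i}{g_{ij}}+O(\omega^2)\qquad(k<l).\tag{9}$$

*Step 3: A common scale.* Define

$$W_i:=\sum_{j,l}\dot B_{jl}^2/g_{ij}^2,\qquad W_j':=\sum_{i,k}\dot A_{ik}^2/g_{ij}^2 .$$

For each $i$, apply Lemma 3 to the sequence $A_{ik}W_i^{1/2}$. For each $j$, apply it to the sequence $B_{jl}(W'_j)^{1/2}$ in reverse order. By (7), the sums of squared norms are $O(s^3)\le s^4$, as required.

Call $i$ *bad at $k$*, where $0\le k<40s$, if $k$ is exceptional for the $i$-th sequence of the first kind or $k+1$ is exceptional for the $i$-th sequence of the second kind. Each $i$ is bad at no more than $20s$ values of $k$. By averaging, there are a value $k$ and a set $\mathcal I$ of $2s$ indices, none of which is bad at $k$. Fix this $k$.

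We obtain block diagonal $U_{ik'}$ and, after transposition, $V_{jl}$, all of spectral norm at most $s$. For all $i,j\in\mathcal I$ they satisfy

$$\big\|(A_{ik}-\tilde A_i)\dot B_{j,k+1}\big\|\le g_{ij}s^{-6},\qquad\tilde A_i:=\sum_{k'>k}U_{ik'}A_{ik'},\tag{10}$$

$$\Big\|\dot A_{ik'}\Big(B_{j,k+1}-\sum_{l\le k}B_{jl}V_{jl}\Big)\Big\|\le g_{ij}s^{-6}\quad\text{for every }k'.\tag{11}$$

*Step 4: Rank.* Put $\tilde B_j:=\sum_{l\le k}B_{jl}V_{jl}/\tau_l$. For $k'>k$, multiply (8) for the pair $(k',l)$ on the right by $V_{jl}$ and sum over $l\le k$. Using (11) and then (7), we get

$$A_{ik'}\tilde B_j=-\dot A_{ik'}B_{j,k+1}/g_{ij}+O(s^{-6})=A_{ik'}\dot B_{j,k+1}/g_{ij}+O(s^{-6}).$$

Multiply on the left by $U_{ik'}$, sum over $k'>k$, and use (10). The result is

$$\tilde A_i\tilde B_j=A_{ik}\dot B_{j,k+1}/g_{ij}+O(s^{-4}).$$

By (9) with $l=k+1$,

$$M_{ij}:=-\frac1{\tau_k}\big\langle A_{ik}B_{j,k+1},\tilde A_i\tilde B_j\big\rangle=\frac{\theta_i}{\theta_i+y_j}+O(s^{-4}).\tag{12}$$

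We also have $M_{ij}=-\tau_k^{-1}\operatorname{tr}\big((A_{ik}\tilde A_i)(\tilde B_jB_{j,k+1})\big)$. The first factor depends only on $i$ and the second only on $j$. Both lie in a space of block diagonal matrices of dimension at most $s$. Hence $\operatorname{rank}M\le s$.

On the other hand, $\theta_i/(\theta_i+y_j)$ is within $s^{-2}$ of 1 for $j\ge i$, and within $s^{-2}$ of 0 for $j<i$. By (12), the $2s\times2s$ matrix $M$ is within $4/s$, in spectral norm, of the upper triangular matrix of ones. The inverse of the latter has spectral norm at most 2. Thus $M$ is invertible, which is a contradiction. ■

**Remark 2.** The matrices $K=f-\varphi_0$ used in the proof stay in a bounded set as $s$ grows. The bound therefore does not come from scaling the objective.

## IV. A Relaxation of Polylogarithmic Size

### A. Relaxation Near One Kink

Let $t:=z-xy$ and $S_a:=\{(x,y,z)\in[-a,a]^3\mid t\ge0\}$. Fix $\rho:=1/120$ and $k\ge2$. Consider the linear functionals $\Lambda$ on polynomials in $x,y,z$ such that

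$$\begin{gathered}\Lambda\big((\rho^j\pm\chi^j)\ell^2\big)\ge0,\qquad\Lambda\big((\rho^j\pm\chi^j)t\big)\ge0,\\ \Lambda\big((\rho\pm z)t\big)\ge0,\qquad\Lambda(3\rho^2-x^2-y^2-z^2)\ge0\end{gathered}\tag{13}$$

for $\chi\in\{x,y\}$, $0\le j\le k$ and every affine $\ell$. These are $O(k)$ LMIs of order at most four in finitely many moments.

Let $\mathcal M_k$ be the cone of the matrices $\Lambda(\mathbf x\mathbf x^T)$, where $\mathbf x:=(1,x,y,z)^T$. Its members are positive semidefinite, and it contains $\mathbf x\mathbf x^T$ for every point of $S_\rho$. The following estimate is proved in Appendix B.

**Lemma 4.** If $\mathbf x^TF\mathbf x\ge0$ on $S_2$, then $\langle F,Z\rangle\ge-O(2^{-k})\|F\|\operatorname{tr}Z$ for every $Z\in\mathcal M_k$. The implied constant is absolute.

### B. Sensors With a Common Reference Direction

Suppose that all $\gamma_{ri}=0$, and that every $r_i$ with $w_i\gamma_{bi}>0$ is parallel to one unit vector $r$. Several magnetometers sharing one field model are an example. On unit quaternions, each $p_j$ is then an affine function of the direction $C(q)r$. Each kink lies over a circle on the sphere of directions, which we call a *kink circle*.

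**Theorem 3.** Under these assumptions, suppose also that no two distinct kink circles are tangent. For every $0<\varepsilon<1/2$, there is a relaxation with gap at most $\varepsilon$, size $O(\log^2(1/\varepsilon))$ and blocks of order at most four.

*Proof:* It suffices to obtain gap $O(\varepsilon)$ for small $\varepsilon$.

*Step 1: Charts.* A *chart* is an invertible $4\times4$ matrix $T$ such that no $p_j$ changes sign on its *domain* $\{T\mathbf x\mid(x,y,z)\in S_2\}$. On the domain, $\varphi$ equals a form $\Phi_T=\sum_j\pm p_j$. The *core* of $T$ consists of the multiples of $T\mathbf x$ with $(x,y,z)\in S_\rho$.

Call a direction a *vertex* if it lies on two distinct kink circles. Let $q$ be a point that is not over a vertex. Choose coordinates with $q=(1,0,0,0)$ in which the kink through $q$, if there is one, is $x_0z=xy$. For small $\delta$, the maps $(x,y,z)\mapsto(\delta x,\pm\delta y,\pm\delta^2z)$, with equal signs, define two charts. They lie on opposite sides of this quadric, and their cores cover a neighbourhood of $q$.

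Rotate the reference frame so that $r=(0,0,1)^T$. With $\zeta_1:=q_1+\mathrm iq_2$ and $\zeta_2:=q_3-\mathrm iq_4$, we have

$$C(q)r=\big(2\operatorname{Re}\zeta_1\bar\zeta_2,\ 2\operatorname{Im}\zeta_1\bar\zeta_2,\ |\zeta_2|^2-|\zeta_1|^2\big)^T .$$

Thus every Möbius transformation of the sphere is induced by a linear map of $q$.

Near a vertex, the kink circles cut the sphere into sectors, each bounded by two transversal circles. Send the vertex to $0$ and the other common point of these two circles to $\infty$. After scaling, the sector contains a truncated wedge $\mathcal W\cap\{|\zeta|\le1\}$ and agrees with it near $0$.

By compactness, finitely many charts with domains over this truncated wedge have cores covering everything over $\mathcal W\cap\{\frac14\le|\zeta|\le\frac12\}$. The map $\zeta\mapsto\zeta/2$ sends the truncated wedge into itself. Applying its powers gives $O(\log(1/\varepsilon))$ charts covering everything over $\mathcal W\cap\{\varepsilon\le|\zeta|\le\frac12\}$. Their condition numbers are $O(1/\varepsilon)$.

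Finitely many further charts cover the part away from the vertices. What remains lies over caps of radius $O(\varepsilon)$ about the vertices. Each cap is given by one quadratic inequality $q^TQq\ge0$.

*Step 2: The SDP.* For each chart $T$, introduce $Z_\alpha\in T\mathcal M_kT^T$ and put $\Phi_\alpha:=\Phi_T$. For each cap, introduce $Z_\alpha\succeq0$ with $\langle Q,Z_\alpha\rangle\ge0$, and let $\Phi_\alpha$ be $I_4$ times the minimum of $\varphi$ over the cap. Impose

$$Z=\sum_\alpha Z_\alpha,\qquad\operatorname{tr}Z=1,\qquad u\ge\sum_\alpha\langle\Phi_\alpha,Z_\alpha\rangle .$$

This is a relaxation. For $k:=\lceil4\log_2(1/\varepsilon)\rceil$, it has the stated size.

Let $\|K\|=O(1/\varepsilon)$, and put $F_\alpha:=K+\Phi_\alpha-v(K)I_4$. For a chart, $F_\alpha$ is nonnegative on the domain. Lemma 4 applied to $T^TF_\alpha T$ gives

$$\langle F_\alpha,Z_\alpha\rangle\ge-O(2^{-k}\varepsilon^{-3})\operatorname{tr}Z_\alpha\ge-O(\varepsilon)\operatorname{tr}Z_\alpha .$$

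Over a cap, $q^TF_\alpha q\ge-O(\varepsilon)\|q\|^2$, so the S-lemma gives the same bound. Summing over $\alpha$ yields $\langle K,Z\rangle+u\ge v(K)-O(\varepsilon)$.

*Step 3: Arbitrary $K$.* Subtract a multiple of $I_4$ so that $\lambda_{\min}(K)=0$. Then $v(K)=O(1)$. Obtain $K'\preceq K$ by lowering all eigenvalues above $1/\varepsilon$ to $1/\varepsilon$. Split a unit vector orthogonally as $q=q'+q''$, with $q''$ in the span of the affected eigenvectors. Since $\varphi$ is Lipschitz on the unit ball,

$$q^TK'q+\varphi(q)\ge v(K)\|q'\|^2+\|q''\|^2/\varepsilon-O(\|q''\|)\ge v(K)-O(\varepsilon).$$

As $Z\succeq0$, we have $\langle K,Z\rangle\ge\langle K',Z\rangle$. Step 2 applied to $K'$ completes the proof. ■

## V. Example: One Uncertain Sensor

Let $\Gamma(s)$ be the infimum of the gaps of all relaxations of size at most $s$.

**Corollary 1.** Suppose that the penalty comes from one pair of unit vectors $b,r$, with $w\gamma_b>0$ and $\gamma_r=0$. Assume that $b$ has no zero entry or lies on a coordinate axis. Then there are $c_1,c_2>0$ such that, for all large $s$,

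$$e^{-c_1s\log s}\le\Gamma(s)\le e^{-c_2\sqrt s}.$$

*Proof:* The kink circles pass through $b$. Their tangents there are the cross products of $b$ with the corresponding coordinate vectors, and no two of these are parallel. Apply Remark 1 and Theorems 2 and 3. ■

Since $\gamma_r=0$, the corollary concerns the min-max problem itself. For $b=r=(0,0,1)^T$, the penalty is simply

$$\varphi=w\gamma_b\big(|C_{13}|+|C_{23}|+1-C_{33}\big).$$

Two absolute values thus already exclude an exact SDP of any size, while Theorem 1 shows that one does not.

## VI. Conclusion

For a fixed penalty and an arbitrary quadratic cost, the relaxation of [2] is always exact if and only if no two kinks cross. When they cross, no SDP is exact, and reaching gap $\varepsilon$ requires size $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. Size $O(\log^2(1/\varepsilon))$ suffices for body frame uncertainty with a common reference direction and no tangent kink circles.

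Three questions remain. The first is the exact order between these two bounds. The second is whether polylogarithmic size suffices with several reference directions or with uncertainty in both frames. The third concerns low noise data. The costs used in Theorem 2 need not come from mutually consistent measurements, so the theorem does not exclude an exact SDP for that smaller class.

## Appendix A: Proof of Lemma 2

*Normalization.* We rescale in the manner of [15]. Compress all factors to the span of the ranges of the $Y$'s, and then to the span of the ranges of the compressed $X$'s. Inner products are unchanged. Both families now have a positive definite convex combination, so both are bounded.

Let $\bar Y$ maximize the determinant on the closed convex hull of the $Y$'s. Apply a block diagonal congruence making $\bar Y=I$, and apply the dual congruence to the $X$'s. Optimality gives $\operatorname{tr}Y\le m$. Also $\operatorname{tr}X=\langle X,\bar Y\rangle\le1$.

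*Selection.* Let $\mathcal X$ be the linear span of the pairs $(X_a(\xi),G_a(\xi))$. Let $\mathcal Y$ be that of the pairs $(Y_b(x),q_b(x)q_b(x)^T)$. By bilinearity,

$$\langle X,Y\rangle=\langle G,V\rangle\qquad\text{for all }(X,G)\in\mathcal X,\ (Y,V)\in\mathcal Y.\tag{14}$$

For fixed $a$, the fibre of $\mathcal X$ over $G_a(\xi)$ is $X^0(\xi)+\mathcal N$, where $X^0$ is quadratic in $\xi$ and $\mathcal N$ is a fixed subspace.

Minimize $\operatorname{tr}P-\log\det P$ over the positive definite $P\in\varepsilon I+X^0(\xi)+\mathcal N$. The matrix $P':=X_a(\xi)+\varepsilon I$ is feasible. The minimizer exists, is unique, and is characterized by $I-P^{-1}\perp\mathcal N$. It is analytic in $\xi$ by the implicit function theorem. From $\langle I-P^{-1},P'-P\rangle=0$ we get $\operatorname{tr}P\le\operatorname{tr}P'+m\le3s$.

Put $A_a:=P^{1/2}$, and define $B_b$ in the same way from $\mathcal Y$. Then (14) gives (5).

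*Degree.* We use quantifier elimination in the following form [16, Thm. 14.16]. The projection to $\mathbb R^2$ of the real zero set of a polynomial of bounded degree in $N+2$ variables is described by sign conditions on finitely many polynomials of degree $2^{O(N)}$.

The matrix $A=A_a(\xi)$ is determined by the equations

$$A=R^2,\qquad A^2W=I,\qquad A^2-\varepsilon I-X^0(\xi)\in\mathcal N,\qquad I-W\perp\mathcal N$$

in symmetric block diagonal $A,R,W$. Their sum of squares has bounded degree and $O(s)$ unknowns. Project onto $\xi$ and one entry $\eta$ of $A$. The projection has empty interior, so each of its points is a zero of one of the nonzero describing polynomials. By analyticity, one irreducible polynomial $\Pi$, of degree $\Delta\le2^{O(s)}$, satisfies $\Pi(\xi,\eta(\xi))\equiv0$ on $J$.

*Derivatives.* Unless $\eta$ is constant, it takes each value at most $\Delta$ times. At a point where $\dot\eta=\mu$, both $\Pi$ and $\Pi_\xi+\mu\Pi_\eta$ vanish. By Bézout's theorem there are at most $\Delta^2$ such points, unless the second polynomial is identically zero. In that case $\dot\eta$ is constant. Consequently,

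$$\int_J|\dot\eta|\le2\Delta\sqrt{3s},\qquad\int_J\frac{|\ddot\eta|}{1+\dot\eta^2}\le\pi\Delta^2 .$$

Sum these inequalities over the at most $2s^4$ entries of all $A_a$ and $B_b$. At some $x_*\in J$, the sum of the integrands is at most $2^{O(s)}/|J|$. This bounds all first and second derivatives as claimed. ■

## Appendix B: Proof of Lemma 4

Put $f:=\mathbf x^TF\mathbf x$, and let $\Lambda$ satisfy (13). We show that $\Lambda(f)\ge-O(2^{-k})\|F\|\Lambda(1)$, which suffices because $\Lambda(1)\le\operatorname{tr}Z$.

*Step 1: Moving a zero to the origin.* Let $g:=3\rho^2-x^2-y^2-z^2$. Take the largest $\mu\ge0$ for which $f-\mu g\ge0$ on $S_2$. Then $\mu\le f(0)/(3\rho^2)=O(\|F\|)$ and $\Lambda(g)\ge0$. We may therefore replace $f$ by $f-\mu g$.

By maximality, $f$ now has a zero $(\bar x,\bar y,\bar z)\in S_2$ at which $g\ge0$. If $t>0$ there, then $f$ is a sum of squares of affine functions, and we are done. Otherwise $\bar z=\bar x\bar y$. Use the new coordinates

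$$x-\bar x,\qquad y-\bar y,\qquad z-\bar xy-\bar yx+\bar x\bar y,$$

and call them $x,y,z$ again. This change preserves $t=z-xy$. We now have $f(0)=0$ and $f\ge0$ on $S_1$.

For affine functions, write $\langle\ell,\ell'\rangle:=\Lambda(\ell\ell')$, with seminorm $\|\ell\|$. Put $\delta:=3\rho=1/40$. Since $|\bar x|,|\bar y|<2\rho$, the binomial theorem and (13) give, for $\chi\in\{x,y\}$ and $j\le k$,

$$|\Lambda(\chi^j\ell\ell')|\le\delta^j\|\ell\|\|\ell'\|,\quad|\Lambda(\chi^jt)|\le\delta^j\Lambda(t),\quad|\Lambda(zt)|\le\delta\Lambda(t),\quad\|z\|\le\|1\|.\tag{15}$$

*Step 2: Two bounds on the quadratic part.* The gradient of $f$ at the origin is $(0,0,\lambda)$, with $0\le\lambda=O(\|F\|)$. Hence $f=\lambda t+H$ for a quadratic form $H(x,y,z)$.

We have $H(x,y,xy)\ge0$ for $|x|,|y|\le1$. It follows that $H(x,y,0)\ge0$, so $H(\alpha,\beta,1)$ is convex. It also follows that $H(\alpha,\beta,1)\ge0$ whenever $|\alpha|,|\beta|\ge1$.

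The convex set where $H(\alpha,\beta,1)<0$ cannot contain both a point with $|\alpha|\ge3$ and a point with $|\beta|\ge3$, because their midpoint would have $|\alpha|,|\beta|>1$. Exchanging $x$ and $y$ if necessary, we conclude that $H\ge0$ wherever $x^2\ge9z^2$. By the S-lemma, every $Y\succeq0$ indexed by $x,y,z$ satisfies

$$Y_{xx}\ge9Y_{zz}\ \Longrightarrow\ \langle H,Y\rangle\ge0.\tag{16}$$

For $|\alpha|\le3$, evaluate $f$ at $z(\alpha,\beta,1)$ with $z=1/(3+3|\beta|)$. This point lies in $S_1$ and has $0\le t\le2z$. Thus $H(\alpha,\beta,1)\ge-6\lambda(1+|\beta|)$, which also holds for $|\alpha|\ge3$.

Every $Y\succeq0$ is the sum of $Y_{zz}(\alpha,\beta,1)^T(\alpha,\beta,1)$, for some $\alpha,\beta$, and a positive semidefinite matrix with zero last row. Therefore

$$\langle H,Y\rangle\ge-6\lambda\big(Y_{zz}+|Y_{yz}|\big).\tag{17}$$

*Step 3: A geometric series.* If $\|x\|\ge3\|z\|$, then (16) gives $\Lambda(f)\ge0$. Assume from now on that $\|x\|<3\|z\|$. The identity $z^2=yxz+zt$ and (15) give

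$$\|z\|^2\le2\delta\Lambda(t).\tag{18}$$

For $|a|\le4$, iterating $z=y(x-az)+t+ayz$ yields

$$yz=\sum_{j=0}^{k-2}a^jy^{j+1}\big(y(x-az)+t\big)+a^{k-1}y^kz .$$

By (15),

$$|\langle y,z\rangle|\le2\delta\|y\|\|x-az\|+2\delta\Lambda(t)+2^{-k}\Lambda(1).\tag{19}$$

*Step 4: Two cases.* Write $z=z_0+z_1$, where $z_1$ is the orthogonal projection of $z$ onto $y$, with $z_1:=0$ if $\|y\|=0$. Then $\|y\|\|z_1\|=|\langle y,z\rangle|$.

Suppose first that $\|x-az\|\le7\|z_1\|$ for some $|a|\le4$. Since $14\delta<1/2$, (19) gives $|\langle y,z\rangle|\le4\delta\Lambda(t)+2^{1-k}\Lambda(1)$. By (17) and (18),

$$\Lambda(f)\ge\lambda(1-36\delta)\Lambda(t)-12\lambda2^{-k}\Lambda(1)\ge-12\lambda2^{-k}\Lambda(1).$$

Suppose next that $\|x-az\|>7\|z_1\|$ for all $|a|\le4$. Taking $a=0$ gives $7\|z_1\|<3\|z\|$, so $\|z_0\|^2>\frac{40}{49}\|z\|^2$. Hence $a:=\langle x,z_0\rangle/\|z_0\|^2$ satisfies $|a|<21/\sqrt{40}<4$. Put $x_1:=x-az_0$. Then

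$$\|x_1\|\ge\|x-az\|-4\|z_1\|\ge3\|z_1\|.$$

Each of $x_1,y,z_1$ is orthogonal to $z_0$. The Gram matrix of $(x,y,z)$ is therefore the sum of those of $(x_1,y,z_1)$ and $(az_0,0,z_0)$. Apply (16) to the first and (17) to the second. With (18), this gives

$$\Lambda(f)\ge\lambda\Lambda(t)-6\lambda\|z_0\|^2\ge\lambda(1-12\delta)\Lambda(t)\ge0 .\qquad■$$

## References

[1] G. Wahba, "A least squares estimate of satellite attitude," *SIAM Review*, vol. 7, no. 3, p. 409, 1965.

[2] S. Ahmed, E. C. Kerrigan, and I. M. Jaimoukha, "A semidefinite relaxation-based algorithm for robust attitude estimation," *IEEE Trans. Signal Processing*, vol. 60, 2012.

[3] J. Saunderson, P. A. Parrilo, and A. S. Willsky, "Semidefinite descriptions of the convex hull of rotation matrices," *SIAM J. Optim.*, vol. 25, 2015.

[4] A. Ramachandran, K. Shu, and A. L. Wang, "Hidden convexity, optimization, and algorithms on rotation matrices," arXiv:2304.08596.

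[5] B. Yang, K. Anstreicher, and S. Burer, "Quadratic programs with hollows," *Math. Program.*, vol. 170, 2018.

[6] C. Scheiderer, "Spectrahedral shadows," *SIAM J. Appl. Algebra Geom.*, vol. 2, 2018.

[7] H. Fawzi, "The set of separable states has no finite semidefinite representation except in dimension $3\times2$," arXiv:1905.02575.

[8] M. Bodirsky, M. Kummer, and A. Thom, "Spectrahedral shadows and completely positive maps on real closed fields," arXiv:2206.06312.

[9] J. R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," in *Proc. STOC*, 2015.

[10] S. Gharibian, C. Hecht, and D. Rudolph, "Semidefinite extension complexity of the separable set, with applications to approximate disentanglers," arXiv:2609.09033.

[11] H. Fawzi and M. Safey El Din, "A lower bound on the positive semidefinite rank of convex bodies," arXiv:1705.06996.

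[12] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, pp. 248–264, 2013.

[13] J. F. Sturm and S. Zhang, "On cones of nonnegative quadratic functions," *Math. Oper. Res.*, vol. 28, 2003.

[14] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Proc. NIPS*, 2011.

[15] J. Briët, D. Dadush, and S. Pokutta, "On the existence of 0/1 polytopes with high semidefinite extension complexity," *Math. Program.*, vol. 153, 2015.

[16] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
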